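# A Short Proof of Asymptotic Normality for Pairwise Stochastic Approximation with Negligible Initial Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Alfonzetti, Bellio, Chen, and Moustaki (2025) estimate factor models for categorical data by averaging stochastic gradient iterates, each computed from a few randomly drawn pairs of items. Their main result states that the average is asymptotically normal and equivalent to the pairwise maximum likelihood estimator, however slowly the number of iterations $T_n$ grows with the sample size $n$. We give a short proof, based on one deterministic contraction inequality, and correct the clause on rates. The proof compares the algorithm with a population run, in which the true probabilities replace the observed frequencies. We assume a correct and regular model, and condition on the event that the true parameter is a limit point of the population run. This event has probability one for a root-$n$ consistent start, and also under the concavity and smoothness conditions on which the original proof relies. Normality and equivalence then hold if and only if the averaged error of the population run is $o_p(n^{-1/2})$. From a root-$n$ consistent start, this is so for every $T_n\to\infty$. From a fixed start, it is so if $T_n/\sqrt n\to\infty$ or if the burn-in grows faster than $(\log n)^4$. A counterexample shows that, with a fixed burn-in, the first of these conditions cannot in general be weakened.

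**Keywords:** Composite likelihood, ordinal data, iterate averaging, burn-in, delta method

## 1 Introduction

Factor models for categorical responses are often fitted by pairwise likelihood, which requires only bivariate normal integrals (Katsikatsou, Moustaki, Yang-Wallentin, and Jöreskog, 2012). For long questionnaires, the number of pairs becomes the main cost. Alfonzetti, Bellio, Chen, and Moustaki (2025) reduce it by drawing a few pairs at each step of a gradient algorithm and averaging the iterates. They state that this estimator is consistent, asymptotically normal and asymptotically equivalent to the pairwise maximum likelihood (PML) estimator whenever the sample size $n$ and the number of iterations $T_n$ both diverge.

Their proof, the only one we know for this estimator, rests on Alfonzetti, Bellio, Chen, and Moustaki (2023). That paper assumes concave expected log-likelihood components with Lipschitz gradients. It proves almost sure convergence, linearises the average in the manner of Polyak and Juditsky (1992) under three regimes for $(n,T_n)$, and applies the central limit theorem for exchangeable variables of Blum, Chernoff, Rosenblatt, and Teicher (1958).

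The closest later results concern algorithms with simulated scores. Frazier, Loaiza-Maya, and Nibbering (2026) separate the initial error from the simulation noise, and note that any diverging number of iterations suffices from a root-$n$ consistent start. They assume strong concavity, which a factor model lacks globally. Mendes (2026) confines the iterates to a trust region and uses a Polyak–Juditsky expansion with a conditional martingale central limit theorem. His burn-in condition has the same logarithmic order as ours. For deterministic algorithms, the number of iterations needed to match an estimator was studied by Robinson (1988).

This paper needs neither a linearisation of the average nor a central limit theorem for the algorithm. The data enter the recursion only through a frequency vector of fixed length. We freeze the draws and show that late iterates respond to a small change in that vector as the PML estimator does. The ordinary central limit theorem for frequencies then gives the result. A single inequality controls this response, keeps the iterates near the target and bounds the initial error.

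The ingredients have precedents. Convergence of the derivatives of iterates to the derivative of the solution was studied by Gilbert (1992) and, for stochastic gradients with strongly convex components, by Iutzeler, Pauwels, and Vaiter (2024). Hardt, Recht, and Singer (2016) compare runs that share their draws but not their data. Removing noise by adding its tail sum to the iterate is the perturbed state method described by Kushner and Yin (2003).

The original statement cannot be proved exactly as printed. With a fixed start and a fixed burn-in, the average can retain a bias of order $1/T_n$, so the claim that every divergence rate is admissible is false (Proposition 2). Some condition on the start is also unavoidable. We therefore condition on a data-free convergence event, which is certain under the concavity and Lipschitz assumptions above. On that event we prove an expansion valid for all rates, which determines exactly when the stated conclusions hold.

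Section 2 fixes the model and assumptions. Section 3 gives the algorithm and the theorem, Section 4 examines the starting point, and Section 5 concludes. The whole proof of the theorem is in Appendix A. Appendix B proves the statements of Section 4.

## 2 Problem Setting

### 2.1 The Factor Model

Each of $n$ independent respondents answers $p$ categorical items. Item $i$ records the interval, between consecutive thresholds, that contains the $i$th coordinate of
$$Y^*=\Lambda\xi+\varepsilon .$$
Here $\xi\sim\mathcal N(0,\Sigma_\xi)$ for a correlation matrix $\Sigma_\xi$. The errors are centred normal and independent of one another and of $\xi$, with variances chosen so that each $Y_i^*$ has variance one. If $\lambda_i^\top$ is the $i$th row of $\Lambda$, the correlation of $Y_i^*$ and $Y_j^*$ is $\rho_{ij}=\lambda_i^\top\Sigma_\xi\lambda_j$. The vector $\theta\in\mathbb R^d$ holds the thresholds, the free loadings and a smooth unconstrained parameterisation of $\Sigma_\xi$. Both $p$ and $d$ are fixed.

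Index the $P=p(p-1)/2$ pairs by $k$, and let $\pi_{kc}(\theta)$ be the probability of cell $c$ in the two-way table of pair $k$. Let $\Theta_0$ be the open set where the thresholds are strictly ordered and $|\rho_{ij}|<1$ for $i\ne j$. On $\Theta_0$, the $\pi_{kc}$ are positive and smooth, and $\sum_c\pi_{kc}=1$.

### 2.2 Pairwise Likelihood

Let $\theta^*$ be the true parameter and $\pi^*=\pi(\theta^*)$ the vector of all cell probabilities. The vector $f_n$ of observed relative frequencies is an average of independent, identically distributed indicator vectors, so $\sqrt n(f_n-\pi^*)$ is asymptotically normal. The estimator $\hat\theta_{\rm PML}$ maximises
$$\mathrm{pl}(\theta)=n\sum_{k,c}f_{n,kc}\log\pi_{kc}(\theta).$$
Put $H=-E\{\nabla^2\mathrm{pl}(\theta^*)\}/n$ and $J=\mathrm{Var}\{\nabla\mathrm{pl}(\theta^*)\}/n$.

We assume throughout the usual conditions for PML inference. The model is correct, with strictly ordered thresholds and positive error variances at $\theta^*$. The matrix $H$ is positive definite. The estimator $\hat\theta_{\rm PML}$ is consistent, the signs of the factors having been fixed.

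It is useful to treat the frequencies as a variable. For $x=(\theta,f)$, define the score of pair $k$ by
$$u_k(x)=\sum_cf_{kc}\nabla\log\pi_{kc}(\theta).$$
Differentiating $\sum_c\pi_{kc}=1$ gives
$$u_k(\theta,\pi(\theta))=0\qquad\text{for every pair }k. \tag{1}$$
In particular, every $u_k$ vanishes at $x^*=(\theta^*,\pi^*)$. The Jacobian of $\sum_ku_k$ at $x^*$ is $D=(-H,\;G)$, where $G$ has columns $\nabla\log\pi_{kc}(\theta^*)$. With $A=H^{-1}G$,
$$Z_n:=\sqrt n\,A(f_n-\pi^*)=n^{-1/2}H^{-1}\nabla\mathrm{pl}(\theta^*)\xrightarrow{d}\mathcal N(0,\Omega),\qquad\Omega=H^{-1}JH^{-1}. \tag{2}$$

## 3 Inference Based on the Averaged Iterates

Fix $\nu\in\{1,\dots,P\}$ and stepsizes $\eta_t=\eta_0(1+a\eta_0t)^{-3/4}$ with $\eta_0,a>0$. Let $\Pi:\mathbb R^d\to\mathbb R^d$ be locally Lipschitz and equal to the identity near $\theta^*$. The rescaling $\lambda_i\mapsto\lambda_i/\max\{1,(\lambda_i^\top\Sigma_\xi\lambda_i)^{1/2}\}$ of Alfonzetti et al. (2025) has both properties. With $f=f_n$ and a burn-in $B_n$, their algorithm is the following.

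1. For $t=1,\dots,T_n$:
   - (a) Draw $\nu$ distinct pairs uniformly, independently of the data, the start and earlier draws. Set $w_{kt}=P/\nu$ for the drawn pairs and $w_{kt}=0$ for the others.
   - (b) With $S_t=\sum_kw_{kt}u_k$, set
$$\theta_t=\Pi\{\theta_{t-1}+\eta_tS_t(\theta_{t-1},f)\}. \tag{3}$$
2. Return $\bar\theta=(T_n-B_n)^{-1}\sum_{t=B_n+1}^{T_n}\theta_t$.

The step is uphill and uses the score per respondent, as in Algorithm 1 of Alfonzetti et al. (2023). Since our claims concern distributions, we may use one infinite sequence of draws for all $n$.

We call any sequence $x_t=(\theta_t,f)$ obeying (3) a *run*. A run stops if it leaves $\Theta_0$, and $\bar\theta$ may be defined arbitrarily if this happens by time $T_n$. By (1), the constant sequence $x^*$ is a run.

The starting value may depend on the data, provided that
$$\theta_0=\theta_0^\circ+O_p(n^{-1/2})$$
for a fixed $\theta_0^\circ\in\Theta_0$. This covers a fixed start, $\theta_0=\theta_0^\circ$, and a root-$n$ consistent start, $\theta_0^\circ=\theta^*$. The *population run* $x_t^\circ=(\theta_t^\circ,\pi^*)$ begins at $\theta_0^\circ$ and uses the same draws. Define
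$$\mathcal E=\{\text{the population run never stops and has }\theta^*\text{ as a limit point}\},$$
$$b_n=\frac1{T_n-B_n}\sum_{t=B_n+1}^{T_n}(\theta_t^\circ-\theta^*).$$
We call $b_n$ the *initial bias*. Both $\mathcal E$ and $b_n$ depend only on the draws, so conditioning on $\mathcal E$ leaves the distribution of the data unchanged.

The normalising matrix of Alfonzetti et al. (2025) is
$$\Omega_n=\frac1nH^{-1}JH^{-1}+\frac1{T_n}H^{-1}V_nH^{-1},\qquad V_n=\frac{P-\nu}{n\nu(P-1)}\,(PH-J). \tag{4}$$

**Theorem 1.** *Assume the conditions above, and let $0\le B_n<T_n\to\infty$ at any rate. Suppose that $\Pr(\mathcal E)>0$, and take probabilities conditionally on $\mathcal E$.*

*(i) The estimator $\bar\theta$ is consistent, and*
$$\bar\theta=\hat\theta_{\rm PML}+b_n+o_p(n^{-1/2}). \tag{5}$$

*(ii) Each of the statements*
$$\sqrt n(\bar\theta-\hat\theta_{\rm PML})\xrightarrow{p}0,\qquad\Omega_n^{-1/2}(\bar\theta-\theta^*)\xrightarrow{d}\mathcal N(0,I_d) \tag{6}$$
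*holds if and only if $\sqrt n\,b_n\xrightarrow{p}0$.*

*(iii) In particular, (6) holds if the start is root-$n$ consistent, or if $T_n/\sqrt n\to\infty$, or if $B_n/(\log n)^4\to\infty$.*

Consistency and (6) are the conclusions of Alfonzetti et al. (2025). For a root-$n$ consistent start the population run is constant, so $\mathcal E$ is certain and $b_n=0$. Their result then holds as stated, without conditioning, for every $\eta_0$ and every $T_n\to\infty$. Their simulations use a fixed start with $B_n=n$, which meets the rate conditions in (iii).

The form of (4) suggests why a short proof exists. Because $V_n=O(1/n)$, we have $n\Omega_n\to\Omega$. The normal limit in (6) therefore does not involve the distribution of the optimisation noise, and it is enough to show that this noise is small.

## 4 The Starting Point

The event $\mathcal E$ can fail. If all loadings start at zero, every loading derivative vanishes and the loadings never move. The next result describes when the conditioning can be dropped. Write $M(\theta)=\sum_{k,c}\pi^*_{kc}\log\pi_{kc}(\theta)$.

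**Proposition 1.**

*(i) For every $\eta_0$, $\Pr(\mathcal E)\to1$ as $\theta_0^\circ\to\theta^*$.*

*(ii) Suppose that $\theta^*$ and the population run lie in a fixed convex subset of $\Theta_0$ on which $M$ is concave and each $u_k(\cdot,\pi^*)$ is Lipschitz. Suppose also that $\Pi$ does not increase the distance to $\theta^*$. Then $\Pr(\mathcal E)=1$.*

*(iii) Suppose that the population run never stops and that, without conditioning, $\bar\theta$ is consistent for all choices of $B_n<T_n\to\infty$. Then $\Pr(\mathcal E)=1$.*

The hypotheses of (ii) follow from Assumption 3 of Alfonzetti et al. (2023), whose algorithm has no projection. Thus Theorem 1 is unconditional under the assumptions behind the original proof. In a factor model, concavity cannot hold globally, since reversing the sign of a factor gives a second isolated maximiser. Part (ii) does apply when $\Pi$ is the Euclidean projection onto a sufficiently small closed ball that contains $\theta_0^\circ$ and has $\theta^*$ in its interior. Conditioning on convergence is a standard alternative to such assumptions (e.g., Fort, 2015).

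We now show that a condition on the rate is needed, for every model of Section 2 and every $\nu$.

**Proposition 2.** *Let $B_n=B$ be fixed, let $\eta_0\|H\|<1$, and start at $\theta_0=\theta^*+hz$ with $z\ne0$. For every sufficiently small fixed $h>0$, we have $\Pr(\mathcal E)>0$ and, conditionally on $\mathcal E$, each statement in (6) holds if and only if $T_n/\sqrt n\to\infty$. If $T_n\to\infty$ and $T_n/\sqrt n\to0$, then $\sqrt n(\bar\theta-\theta^*)$ is not bounded in probability, with or without conditioning.*

The proposition also applies with the projection onto a small ball, so concavity does not rescue the claim for arbitrary rates. The original argument fails where its linearisation places the initial error in a remainder of order $o_p\{(T_n+n)^{-1/2}\}$.

## 5 Conclusions

For a correct and regular model, and on the event $\mathcal E$, the stochastic estimator equals the PML estimator plus a data-free initial bias, up to $o_p(n^{-1/2})$. The asymptotic result of Alfonzetti et al. (2025) holds there precisely when that bias is negligible.

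We have not shown that $\Pr(\mathcal E)=1$ for a fixed start other than $\theta^*$ under the original rescaling, only that this probability tends to one as the start approaches $\theta^*$. We also make no claim about the finite-sample gain from the second term of (4), which the limit in (6) does not detect.

## Appendix A Asymptotics

We use Euclidean norms for $\theta$ and $f$, the norm $\|x\|=\|\theta\|+\|f\|$, and the induced norms for matrices. Let $2\mu>0$ be the smallest eigenvalue of $H$, and put
$$K=2(1+\|A\|),\qquad\gamma_t=\exp\Big(-\mu\sum_{\ell=1}^t\eta_\ell\Big).$$
Since $\sum_{\ell=1}^t\eta_\ell\ge t\eta_t$, we have $\gamma_t\le\exp(-c_0t^{1/4})$ for some $c_0>0$.

### A.1 Comparison of two runs

Let $D_t$ be the Jacobian of $S_t$ at $x^*$. The $D_t$ are independent and uniformly bounded with mean $D$, and $\sum_t\eta_t^2<\infty$. A series of independent centred variables with summable variances converges almost surely (Durrett, 2019, Section 2.5). Hence, for almost every sequence of draws,
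$$R_t=\sum_{\ell>t}\eta_\ell(D_\ell-D)\longrightarrow0. \tag{7}$$
Fix such a sequence. Nothing in the rest of this subsection is random.

**Lemma 1.** *For each $\delta\in(0,1]$ there are a time $t_0$ and an open ball $U$ about $x^*$ with the following property. If two runs $x_t=(\theta_t,f)$ and $x_t'=(\theta_t',f')$ are in $U$ at a time $s\ge t_0$, then they never stop, and for all $t\ge s$,*
$$\|\theta_t-\theta_t'-A(f-f')\|\le2K\frac{\gamma_t}{\gamma_s}\|x_s-x_s'\|+3\delta\|f-f'\|. \tag{8}$$

*Proof.* Put $L=(I_d,\,-A)$, so that $D=-HL$, and set
$$v_t=x_t-x_t',\qquad\phi=\|f-f'\|,\qquad e_t=Lv_t+R_tv_t.$$
The left side of (8) is $\|Lv_t\|$. Take $t_0$ so large that $\|R_t\|\le\delta/K\le1/2$ and $\eta_t\|H\|\le1$ for $t\ge t_0$. Since $\|v_t\|\le\|Lv_t\|+(1+\|A\|)\phi$, for these $t$ we have
$$\|e_t\|\le K\|v_t\|,\qquad\|v_t\|\le K(\|e_t\|+\phi). \tag{9}$$

Suppose that $t>t_0$ and that $x_{t-1}$ and $x'_{t-1}$ are within distance $r$ of $x^*$. For small $r$ and large $t_0$, both steps end in $\Theta_0$ with $\Pi$ inactive. Therefore
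$$v_t-v_{t-1}=\eta_t\,(D_tv_{t-1}+\zeta_t,\;0),\qquad\|\zeta_t\|\le\omega(r)\|v_{t-1}\|,$$
where $\omega(r)\to0$ as $r\to0$. This is the mean value inequality, uniform in $t$ because $S_t$ ranges over finitely many smooth maps. As $R_{t-1}-R_t=\eta_t(D_t-D)$, the two terms $\eta_tD_tv_{t-1}$ cancel in the increment of $e_t$, leaving
$$e_t-e_{t-1}=\eta_tDv_{t-1}+\eta_t\zeta_t+R_t(v_t-v_{t-1}).$$
Substituting $Dv_{t-1}=-H(e_{t-1}-R_{t-1}v_{t-1})$ gives
$$e_t=(I_d-\eta_tH)e_{t-1}+\big\{\eta_t\zeta_t+\eta_tHR_{t-1}v_{t-1}+R_t(v_t-v_{t-1})\big\}.$$
By (7), we can decrease $r$ and increase $t_0$, independently of the runs, so that the term in braces has norm at most $(\mu\delta/K)\eta_t\|v_{t-1}\|$. Now $\|I_d-\eta_tH\|=1-2\mu\eta_t$, so (9) and $\delta\le1$ yield the contraction
$$\|e_t\|\le(1-\mu\eta_t)\|e_{t-1}\|+\mu\eta_t\,\delta\phi .$$
Iterating from time $s$,
$$\|e_t\|\le K\frac{\gamma_t}{\gamma_s}\|v_s\|+\delta\phi, \tag{10}$$
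provided both runs are within $r$ of $x^*$ at times $s,\dots,t-1$.

Under the same proviso, (9) and (10) give $\|v_t\|\le K(K+2)\|v_s\|$. Let $U$ have radius $r/\{K(K+2)\}$. Taking the constant run $x^*$ as the second run, induction on $t$ shows that any run in $U$ at time $s$ stays within $r$ of $x^*$ for ever. The proviso therefore always holds for the two runs in the lemma. Finally, by (9),
$$\|Lv_t\|\le\|e_t\|+(\delta/K)\|v_t\|\le2\|e_t\|+\delta\phi,$$
and (10) gives (8). ∎

### A.2 Asymptotic normality

*Proof of Theorem 1.* Fix a sequence of draws in $\mathcal E$ that satisfies (7), and fix $\delta\in(0,1]$. By the definition of $\mathcal E$, we have $x_s^\circ\in U$ for some $s\ge t_0$. Each of the first $s$ iterates is a Lipschitz function of $x_0$ near $x_0^\circ$, being a finite composition of locally Lipschitz maps. Use this up to time $s$, and Lemma 1 afterwards. Every run that starts sufficiently near $x_0^\circ$ then never stops and satisfies
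$$\|\theta_t-\theta_t^\circ-A(f-\pi^*)\|\le C\gamma_t\|x_0-x_0^\circ\|+3\delta\|f-\pi^*\|\qquad(t\ge0). \tag{11}$$
Lemma 1, applied to the population run and the constant run, also gives
$$\|\theta_t^\circ-\theta^*\|\le C\gamma_t\qquad(t\ge0). \tag{12}$$
The constant $C$ and the neighbourhood of $x_0^\circ$ depend on $\delta$ and on the draws, but not on $n$ or the data.

Let $\bar\gamma_n$ be the mean of $\gamma_t$ over $B_n<t\le T_n$. Since $\gamma_t$ is decreasing and summable,
$$\|b_n\|\le C\bar\gamma_n,\qquad\bar\gamma_n\le\min\Big\{\frac1{T_n}\sum_{t\ge1}\gamma_t,\;\exp(-c_0B_n^{1/4})\Big\}\longrightarrow0. \tag{13}$$

(i) Take $x_0=(\theta_0,f_n)$, for which $\sqrt n\|x_0-x_0^\circ\|=O_p(1)$. Averaging (11) shows that, with probability tending to one,
$$\|\sqrt n(\bar\theta-\theta^*-b_n)-Z_n\|\le(C\bar\gamma_n+3\delta)\,\sqrt n\|x_0-x_0^\circ\|.$$
Let $n\to\infty$ and then $\delta\to0$. This gives
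$$\sqrt n(\bar\theta-\theta^*)=Z_n+\sqrt n\,b_n+o_p(1) \tag{14}$$
for almost every sequence of draws in $\mathcal E$. By bounded convergence, (14) also holds conditionally on $\mathcal E$. Consistency follows from (2) and (13).

The PML estimator is consistent and $\theta^*$ is interior, so with probability tending to one
$$0=\sum_ku_k(\hat\theta_{\rm PML},f_n)=-H(\hat\theta_{\rm PML}-\theta^*)+G(f_n-\pi^*)+o_p\big(\|\hat\theta_{\rm PML}-\theta^*\|+n^{-1/2}\big).$$
Hence $\sqrt n(\hat\theta_{\rm PML}-\theta^*)=Z_n+o_p(1)$, and (14) gives (5).

(ii) The claim about the first statement in (6) is immediate from (5). We have $n\Omega_n\to\Omega$, and $\Omega$ is invertible (Section A.3). The second statement is therefore equivalent to $\sqrt n(\bar\theta-\theta^*)\xrightarrow{d}\mathcal N(0,\Omega)$. If $\sqrt n\,b_n\xrightarrow{p}0$, this follows from (2) and (14).

Conversely, suppose that this limit holds. Then the characteristic functions of $Z_n$ and of $Z_n+\sqrt n\,b_n$ have the same limit, which is nowhere zero. Since $Z_n$ and $b_n$ are independent, the characteristic function of $\sqrt n\,b_n$ tends to one. Thus $\sqrt n\,b_n\xrightarrow{p}0$.

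(iii) In the first case $b_n=0$. In the other two, (13) gives $\sqrt n\,b_n\to0$ almost surely on $\mathcal E$. ∎

### A.3 Asymptotic covariance

We check that $J$, and hence $\Omega$, is invertible. Suppose that $z^\top Jz=0$. The score of one respondent has mean zero and every response pattern has positive probability, so $z$ is orthogonal to the score of every pattern. Taking expectations under any $\theta$ near $\theta^*$ gives $z^\top G\pi(\theta)=0$. Differentiating (1) and summing over $k$ shows that $G\pi(\theta)$ has Jacobian $H$ at $\theta^*$. Hence $z^\top H=0$, and $z=0$.

The proof used only that $V_n=O(1/n)$, but its exact form is quickly recovered. The vectors $u_k(\theta^*,f_n)$ are centred. Their covariance matrices sum to $H/n$, by the information identity for each pair, and their sum has covariance $J/n$. Each weight has variance $(P-\nu)/\nu$. The weights of one iteration are exchangeable with constant sum, so two of them have covariance $-(P-\nu)/\{\nu(P-1)\}$. Therefore
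$$E\,\mathrm{Var}\{S_t(\theta^*,f_n)\mid f_n\}=\frac{P-\nu}{n\nu}\Big(H-\frac{J-H}{P-1}\Big)=V_n.$$
By the law of total variance, $\Omega_n$ is the covariance matrix of $T_n^{-1}\sum_{t=1}^{T_n}H^{-1}S_t(\theta^*,f_n)$, as in Alfonzetti et al. (2025).

## Appendix B The Starting Point

Write $\Delta_t=\theta_t^\circ-\theta^*$.

### B.1 Proof of Proposition 1

(i) Apply (11) with the constant run as the reference and with $f=\pi^*$. For almost every sequence of draws, every population run that starts sufficiently near $\theta^*$ never stops and satisfies
$$\|\Delta_t\|\le C\gamma_t\|\Delta_0\|\qquad(t\ge0), \tag{15}$$
with $C$ independent of the start. The indicator of $\mathcal E$ thus tends to one almost surely as $\theta_0^\circ\to\theta^*$, and bounded convergence applies.

(ii) We use the mean-square argument of Robbins and Monro (1951). Put $g(\theta)=M(\theta^*)-M(\theta)\ge0$. By (1) and the Lipschitz condition, $\|S_t(x_{t-1}^\circ)\|^2\le C_1\|\Delta_{t-1}\|^2$ for a non-random $C_1$. Given the earlier draws, $S_t(x^\circ_{t-1})$ has mean $\nabla M(\theta^\circ_{t-1})$, and concavity gives $\nabla M(\theta)^\top(\theta-\theta^*)\le-g(\theta)$. Hence
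$$E\|\Delta_t\|^2\le(1+C_1\eta_t^2)\,E\|\Delta_{t-1}\|^2-2\eta_tE\,g(\theta^\circ_{t-1}).$$
Since $\sum_t\eta_t^2<\infty$, the sequence $E\|\Delta_t\|^2$ is bounded. Summing the inequality then shows that $\sum_t\eta_tg(\theta^\circ_{t-1})$ has finite expectation. As $\sum_t\eta_t=\infty$, we obtain $\liminf_tg(\theta_t^\circ)=0$ almost surely. The function $g$ is convex, with positive definite Hessian at its minimiser $\theta^*$, so it is bounded away from zero outside each ball about $\theta^*$. Thus $\theta^*$ is a limit point of the run.

(iii) For each fixed $t$, continuity gives $\theta_t-\theta_t^\circ\xrightarrow{p}0$ as $n\to\infty$. The same holds at $t=T_n$ if $T_n\to\infty$ slowly enough. With $B_n=T_n-1$ we have $\bar\theta=\theta_{T_n}$. Hence $\theta^\circ_{T_n}\to\theta^*$ in probability, and almost surely along a subsequence. ∎

### B.2 Proof of Proposition 2

By (12), almost surely on $\mathcal E$,
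$$T_nb_n\longrightarrow\beta_h:=\sum_{t>B}\Delta_t .$$
Thus $\sqrt n\,b_n=(\sqrt n/T_n)\{\beta_h+o(1)\}$. All the claims follow from Theorem 1(ii) and (14) once we show that $\Pr(\mathcal E\cap\{\beta_h\ne0\})>0$ for small $h$.

Let $-H_t$ be the $\theta$-block of $D_t$. For fixed $t$, the chain rule gives $\Delta_t/h\to z_t$ as $h\to0$, where
$$z_0=z,\qquad z_t=(I_d-\eta_tH_t)z_{t-1}.$$
By (15) and dominated convergence for series, $\beta_h/h\to\beta:=\sum_{t>B}z_t$ almost surely.

The $H_t$ are independent and uniformly bounded with mean $H$. Hence, for a non-random $C_2$,
$$E\|z_t\|^2\le(1-4\mu\eta_t+C_2\eta_t^2)\,E\|z_{t-1}\|^2 .$$
It follows that $E\|z_t\|=O(\gamma_t^2)$, which is summable, and so
$$z^\top E\beta=\sum_{t>B}z^\top\prod_{\ell=1}^t(I_d-\eta_\ell H)\,z>0.$$
The inequality holds because the factors commute and are positive definite when $\eta_0\|H\|<1$. Therefore $\Pr(\beta\ne0)>0$, and Fatou's lemma gives
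$$\liminf_{h\to0}\Pr(\mathcal E\cap\{\beta_h\ne0\})\ge\Pr(\beta\ne0)>0. \qquad ∎$$
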